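# Near-Linear Structure Learning with Lazily Annealed Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a structural equation model on $d$ variables takes $d$ regressions when a topological order is known. Methods that provably find the order of a general graph take up to $d^2$. We show that whether this overhead is necessary depends on the loss. With the logarithmic loss, we introduce LAPO, which finds the order with an expected $O(d\log^2 d\,\log(2M/\Delta))$ regressions. Here $\Delta$ is the identifiability gap, and $M$ bounds the information between a variable and its parents. The result covers Bayesian networks whose noise entropies do not decrease along arcs, with no restriction on density, depth or functional form. With the squared loss, we prove that every algorithm that reads only optimal loss values needs $\Omega(d^2)$ regressions, even on additive models with identically distributed noise. We also treat inaccurate regressions and arbitrary noise levels, and we recover dense linear models from their covariance in $O(d^{2.41})$ arithmetic operations.

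## 1 Introduction

Learning a Directed Acyclic Graph (DAG) from data requires ordering the variables and regressing each one on its predecessors. Continuous methods in the line of NOTEARS (Zheng et al., 2018) do both at once, under an acyclicity constraint of cubic cost. Massidda et al. (2023) removed that constraint. Their method, COSMO, orients arcs through a priority vector and an annealed temperature, so that one step costs $O(d^2)$, as much as updating $d$ unconstrained regressions.

Their bound concerns a single step. The question behind it concerns the whole computation: *can a DAG be learned at nearly the cost of fitting it with the order known?* Algorithms with recovery guarantees are far from this target. They repeatedly extend the order and refit all remaining variables. On a deep graph this takes $\Theta(d^2)$ regressions with up to $d$ inputs each, and the cubic cost returns.

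We answer the question positively, under a standard identifiability condition, by giving each node its own temperature. The priority of a node is its last measured loss, and its temperature is the amount by which this value may be out of date. The difficulty is to notice that a loss has changed without measuring it. Mutual information is symmetric, so we can regress the node that has just been ordered *on a whole group of remaining nodes*. This bounds the change in the loss of every member at once. The chain rule then limits how often a group can report a change. We call the method **l**azily **a**nnealed **p**riority **o**rdering, or LAPO.

**Contributions.** Our results are the following.

- LAPO finds a topological order with nearly linearly many regressions (Theorem 1). If each regression has an adversarial error of a small constant times the gap, it needs $\tilde O(d^{3/2})$. To our knowledge, these are the first subquadratic bounds for this class without a restriction on the graph.
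- A variant handles arbitrary unknown noise levels, and its guarantee is invariant to rescaling the variables (Theorem 2).
- For linear models, the saving gives an algorithm with $O(d^{2.41})$ arithmetic operations (Theorem 3).
- With the squared loss, graphs with $r$ layers require $\Omega(dr)$ regressions, for $r$ between a logarithm and a constant fraction of $d$ (Theorem 4). This matches the algorithm of Gao et al. (2020) and separates the two losses on the same distributions.

Sections 2 and 3 cover earlier work and notation. Section 4 presents the method, and Section 5 the lower bound. All proofs are in the appendices.

## 2 Related Works

Table 1 compares our bounds with those of existing order-based methods.

**Table 1.** Regressions used to order $d$ variables in $r\le d$ layers. The notation $\tilde O$ hides powers of $\log d$ and $\log(M/\Delta)$. Identifiability conditions differ between methods.

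| Method | Criterion | Regressions |
|---|---|---|
| RESIT (Peters et al., 2014) | Residual independence | $O(d^2)$ |
| NPVAR (Gao et al., 2020) | Squared loss | $O(dr)$ |
| TAM (Gao and Aragam, 2021) | Logarithmic loss | $O(dr)$, plus tests |
| GFBS (Rajendran et al., 2021) | Bregman loss | $O(d^2)$ |
| **Lower bound** | Squared loss | $\Omega(dr)$ |
| **LAPO**, error $\Delta/32$ | Logarithmic loss | $\tilde O(d^{3/2})$ |
| **LAPO**, exact losses | Logarithmic loss | $\tilde O(d)$ |

**Continuous Optimization.** DAGMA (Bello et al., 2022), NOCURL (Yu et al., 2021) and COSMO make the treatment of acyclicity cheaper, but do not bound the work needed to reach the true graph. Deng et al. (2023) prove global convergence of a penalty method for two variables. We take from COSMO the goal and the view of an order as annealed priorities. LAPO does not differentiate through the orientation.

**Order-Based Learning.** The principle of ordering variables by their conditional losses is due to Ghoshal and Honorio (2017) and Chen et al. (2019). NPVAR, TAM and GFBS extend it beyond linear models. We use this principle and claim no new identifiability result. For dense linear models, the best published running time we know is $O(d^3)$ (Cai et al., 2023).

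**Submodular and Cut Queries.** Bixby et al. (1985) recover the order behind a vertex of a polymatroid with $O(d^2)$ evaluations. For the cut function of a DAG, Bals et al. (2026) sort with subquadratically many queries, by checking nodes of large in-degree only rarely. We also recall an $O(d\log^3d)$ bound for that problem by Khanna, Putterman and Song (2026), which we cite from memory. A cut function is a sum over arcs, whereas entropy has no such decomposition.

Several of our tools have precedents. Chakrabarty et al. (2017) locate changes of submodular marginals by binary search. Refining only the keys near the minimum is the idea of radix heaps (Ahuja et al., 1990). Our use of the chain rule resembles correlation rounding (Raghavendra and Tan, 2012), and our lower bound uses threshold secret sharing (Shamir, 1979).

## 3 Background

**Graph Theory.** Let $G$ be a DAG on $V=\{1,\dots,d\}$, with $d\ge2$ and parent sets $\operatorname{pa}(v)$. Its number of layers is the number of nodes on a longest directed path. A set $A$ is *ancestral* if it contains the parents of all its members. A node $v\notin A$ is *ready* if $\operatorname{pa}(v)\subseteq A$. An order is topological exactly when each node is ready for the set of its predecessors.

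**Structure Learning.** A function $F$ on subsets of $V$ is *submodular* if its marginals
$$c(v\mid S)=F(S\cup\{v\})-F(S),\qquad v\notin S,$$
do not increase with $S$. We call $c(v\mid S)$ the *loss* of $v$ given $S$. The main example is the joint entropy $F(S)=h(X_S)$, discrete or differential, which we assume finite. Then $c(v\mid S)=h(X_v\mid X_S)$ is the optimal logarithmic loss for predicting $X_v$ from $X_S$.

A *query* stands for one regression. It returns $c(v\mid S)$ with an arbitrary error of size at most $\xi$.

**Assumption 1.** There are known $M\ge\Delta>0$ and unknown levels $b_v$, with $b_u\le b_v$ for every arc $u\to v$, such that the following holds. For each ancestral $A$ and each $v\notin A$, the *excess* $g(v,A)=c(v\mid A)-b_v$ satisfies
$$g(v,A)\in[0,\Delta/8]\ \text{ if $v$ is ready},\qquad g(v,A)\in[\Delta,M]\ \text{ otherwise}.$$

For a Bayesian network, take $b_v=h(X_v\mid X_{\operatorname{pa}(v)})$. The Markov property gives
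$$g(v,A)=I(X_v;X_{\operatorname{pa}(v)}\mid X_A).$$
The assumption thus holds when noise entropies do not decrease along arcs and missing parents carry at least $\Delta$ nats. The first condition is automatic in additive models with identically distributed noise. For linear models with any noise law, we can instead take $F(S)=\log\det\Sigma_{SS}$, where $\Sigma$ is the covariance. The losses are then logarithms of residual variances.

The slack $\Delta/8$ absorbs sampling error. In both examples, a submodular estimate of $F$ whose losses are accurate to $\Delta/16$ satisfies the assumption itself, with levels $b_v-\Delta/16$ and range $M+\Delta/8$. Plug-in discrete entropies and log-determinants of nonsingular sample covariances are submodular, so they can be queried with $\xi=0$. Separately trained regressors correspond to $\xi>0$.

## 4 Learning Acyclic Orientations with LAPO

We grow a set $A$ by *placing* one node at a time. Subsection 4.1 shows how to find the nodes affected by a placement, and Subsection 4.2 shows how to choose the next node. The final order fixes the orientation matrix of Massidda et al. (2023), after which $d$ unconstrained regressions remain.

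### 4.1 Detecting Changes in the Losses

When we place $u$, the loss of another unplaced node $v$ falls by the *drop*
$$\delta_v=c(v\mid A)-c(v\mid A\cup\{u\}).$$
For a group of nodes $T\not\ni u$, we define the *signal*
$$a_T=c(u\mid A)-c(u\mid A\cup T)\ge0 .$$
Two queries estimate it within $2\xi$, whatever the size of $T$.

For each temperature $t$ in a finite set, we keep a complete binary tree with $2^{\lceil\log_2d\rceil}$ leaves, initially empty. An unplaced node *enters* this tree, in a free leaf, when it first takes temperature $t$. It is never removed. We identify each vertex of the tree with the growing group of nodes below it.

**Lemma 1.** *Suppose that $g\ge0$ on ancestral sets and that $A$ stays ancestral. Let $T$ be a group.*

*(a) If $u\notin T$, then $a_T\ge\delta_v$ for every $v\in T\setminus A$.*

*(b) The sum of $a_T$ over all placements with $u\notin T$ is at most the sum of the excesses that the members of $T$ had on entry.*

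*Proof.* See Appendix A.1. ∎

Before placing $u$, we *search* every tree. We set $\Lambda=8\ln d$, draw fresh standard exponential variables $\eta_t$, and use the thresholds
$$\theta_0=\Delta/2,\qquad \theta_t=\max\{6\xi,\ t\,\eta_t/\Lambda\}\quad(t>0).$$
A group $T$ *passes* if $u\in T$ or if the estimate of $a_T$ is at least $\theta_t-2\xi$. We examine the root, and then the children of every group that passes. An unplaced node other than $u$ is *awakened* if one of its leaves passes.

A *miss* occurs if, over consecutive placements, a node keeps a temperature $t>0$, is never awakened, and its drops of size at least $6\xi$ add up to at least $t/2$.

**Lemma 2.** *Let $\xi\le\Delta/32$.*

*(a) A node in tree $t$ whose drop is at least $\theta_t$ is awakened.*

*(b) The probability that any miss occurs is at most $d^{-2}$.*

*(c) Suppose that, up to some stopping time, Lemma 1 applies and nodes enter tree $t$ with excess at most $B$. The searches of that tree up to that time use an expected $O\big((1+\Lambda B/t)\,d\log d\big)$ queries if $t>0$, and $O\big((1+B/\Delta)\,d\log d\big)$ if $t=0$. The same bounds hold for the number of awakenings.*

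*Proof.* See Appendix A.2. ∎

### 4.2 Annealing the Priorities

By Lemma 2, a node is cheap to monitor when its temperature is comparable to its excess. The excess is unknown, because $b_v$ is. We get around this by cooling only the node whose loss could be the lowest.

**Temperature Annealing.** Let $t_{\rm end}=\max\{\Delta,\sqrt{d\xi\Delta}\}$. Let $t_{\rm start}$ be the least number $2^jt_{\rm end}\ge M$ with integer $j\ge0$. The temperature $t_v$ of each node runs through
$$t_{\rm start},\ t_{\rm start}/2,\ \dots,\ t_{\rm end},\ 0 .$$

**Priority Updates.** To *refresh* $v$ is to query $c(v\mid A)$ and store the answer as its priority $p_v$. LAPO starts with $A=\emptyset$, gives every node the temperature $t_{\rm start}$, and refreshes it. It then repeats the following iteration until $A=V$.

1. Select $u\notin A$ minimizing $p_u-t_u$.
2. If $t_u>0$, move $u$ to the next temperature, refresh it, and end the iteration.
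3. Otherwise, search the trees and place $u$. Then refresh the awakened nodes. If $\xi>0$, also refresh each $v$ with $t_v>0$ whose last refresh is more than $t_v/(12\xi)$ placements old.

**Verification.** Given the resulting order $u_1,\dots,u_d$, we query $c(u_k\mid\{u_1,\dots,u_{k-1}\})$ for each $k$ and call the answers $z_k$. We accept if $z_k\le z_l+\Delta/2$ whenever $k<l$. We restart if this test fails, or if a run exceeds a sufficiently large constant times the bound below.

**Theorem 1.** *Let $F$ be submodular and satisfy Assumption 1, and let $\xi\le\Delta/32$. With probability one, LAPO returns a topological order of $G$. Its expected number of queries is*
$$O\Big(d\log^2d\,\log\frac{2M}{\Delta}+d^{3/2}\sqrt{\xi/\Delta}\,\log d\Big).$$

*Proof.* See Appendix A.3. ∎

For $\xi\le\Delta/d$ and $M/\Delta$ polynomial in $d$, the bound is $O(d\log^3d)$. The logarithmic dependence on $M/\Delta$ matters on dense graphs, where one parent may carry a very small part of the information. The bound is then optimal up to logarithms, since $d/2$ independent arcs of unknown direction need one query each.

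### 4.3 Arbitrary Noise Levels

Assumption 1 depends on the units of continuous variables. We can drop the condition on the levels if another statistic approximates the excess.

**Theorem 2.** *Let $F$ be submodular, let $\xi=0$, and let the levels $b_v$ be arbitrary and unknown. Suppose that, for ancestral $A$ and $v\notin A$, we can also query a score with*
$$s(v,A)\le g(v,A)\le\gamma\,s(v,A),\qquad\gamma\ge1,$$
*which is zero if $v$ is ready and lies in $[\Delta,M]$ otherwise. Then a topological order can be found, without knowing $\gamma$, with an expected $O\big(\gamma\,d\log^2d\,\log(2M/\Delta)\big)$ queries.*

*Proof.* See Appendix A.4. ∎

Consider an additive model $X_v=f_v(X_{\operatorname{pa}(v)})+N_v$ with independent noises. We apply the theorem to the reversed graph, with the submodular function $F(S)=h(X_{V\setminus S})$ and levels $b_v=-h(N_v)$. Writing $U=V\setminus(A\cup\{v\})$, we get $g(v,A)=I(N_v;X_U)$, which vanishes when $v$ has no child in $U$. As the score, we take the residual dependence on which RESIT is based:
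$$s(v,A)=\inf_f I\big(X_v-f(X_U);X_U\big)\le g(v,A).$$
This is the difference between the logarithmic losses of an additive and an unrestricted regression. Both $s$ and $g$ are invariant to rescaling the variables. The ratio $\gamma$ is finite whenever $s$ is positive for all nodes with a child in $U$, although it can be large for nearly linear Gaussian models.

For Gaussian noise we may also use
$$s(v,A)=\tfrac12\log\big(2\pi e\,\mathbb E\operatorname{Var}(X_v\mid X_U)\big)-h(X_v\mid X_U),$$
which lies in $[0,g]$ because $\mathbb E\operatorname{Var}(X_v\mid X_U)\le\operatorname{Var}N_v$. For example, suppose that the mechanisms depend on earlier noises only through their absolute values. Then $\mathbb E[N_v\mid X_U]=0$ and $s=g$, even on the complete DAG with arbitrary variances.

### 4.4 Linear Models

For linear relations, we can bound the entire computation. We count exact arithmetic operations, comparisons and random draws.

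**Theorem 3.** *Let $X=W^\top X+N$, where $W$ is acyclic and the noises are uncorrelated, with variances $\sigma_v^2>0$ that do not decrease along arcs. Suppose we are given the covariance $\Sigma$ and a number $\Delta>0$ such that $\Delta\le W_{uv}^2\sigma_u^2$ on every arc and $\max_v\Sigma_{vv}\le d^{O(1)}\Delta$. Then $W$ can be computed exactly with an expected $O(d^{2.41})$ operations.*

*Proof.* See Appendix A.5. ∎

The proof uses the dynamic matrix inverse of van den Brand et al. (2019). Updating all losses after each placement would read a full row of an inverse each time, for which their bounds give $O(d^{2.53})$ in total. LAPO reads only $\tilde O(d)$ entries overall.

## 5 The Cost of the Squared Loss

COSMO and NPVAR measure fit by the squared loss, whose optimal value is
$$\operatorname{mse}(v\mid S)=\mathbb E\operatorname{Var}(X_v\mid X_S).$$
On nonlinear models, these values admit no analogue of Theorem 1.

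**Theorem 4.** *Let $\tau=\lfloor d/8\rfloor$ and $1\le m<\tau$. There is a family of additive models on $d$ variables, with $m+1$ layers and independent noises uniform on $(-\frac12,\frac12)$, with the following properties.*

*(a) The entropy of each model satisfies Assumption 1 with $M/\Delta=4d^2+1$. Hence $O(d\log^3d)$ exact queries to the logarithmic loss suffice in expectation.*

*(b) Every randomized algorithm that makes at most $(\tau-1)m$ exact queries to $\operatorname{mse}$ returns a topological order with probability at most $d^2\,0.78^m$ on some model of the family.*

*Proof.* See Appendix B. ∎

The probability tends to zero for $m\ge10\ln d$. With $m=\tau-1$, about $d^2/64$ regressions are necessary. The squared loss does identify these models, and the layer-by-layer rule of NPVAR orders them with $O(dm)$ queries.

## 6 Conclusion

Under Assumption 1, finding the order costs only logarithmic factors more regressions than fitting the model, provided that the regressions are scored by likelihood. When they are scored by squared error, the overhead can be as large as the number of layers.

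These results have limits. We count regressions, and an accurate nonparametric regression can itself be expensive. Theorem 3 relies on fast matrix multiplication. Theorem 4 uses irregular mechanisms, and it does not cover methods that read samples or gradients, such as COSMO itself. We report no experiments. It remains open whether the $d^{3/2}$ term in Theorem 1 is necessary.

## References

- D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.
- R. Ahuja, K. Mehlhorn, J. Orlin, R. Tarjan. Faster algorithms for the shortest path problem. *J. ACM*, 1990.
- B. Bals, M. Tinca, Y. Nazari. Reachability with subquadratic cut queries on directed graphs. arXiv:2607.26630, 2026.
- K. Bello, B. Aragam, P. Ravikumar. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.
- R. Bixby, W. Cunningham, D. Topkis. The partial order of a polymatroid extreme point. *Math. Oper. Res.*, 1985.
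- J. van den Brand, D. Nanongkai, T. Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
- J. Bunch, J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 1974.
- Y. Cai, X. Li, M. Sun, P. Li. Recovering linear causal models with latent variables via Cholesky factorization of covariance matrix. arXiv:2311.00674, 2023.
- D. Chakrabarty, Y. T. Lee, A. Sidford, S. Wong. Subquadratic submodular function minimization. *STOC*, 2017.
- W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
- C. Deng, K. Bello, B. Aragam, P. Ravikumar. Global optimality in bivariate gradient-based DAG learning. *NeurIPS*, 2023.
- M. Gao, B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*, 2021.
- M. Gao, Y. Ding, B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
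- A. Ghoshal, J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. *NeurIPS*, 2017.
- S. Khanna, A. Putterman, J. Song. Reachability in directed acyclic graphs with near-linear cut queries. Preprint, 2026 (cited from memory).
- R. Massidda, F. Landolfi, M. Cinquini, D. Bacciu. Constraint-free structure learning with smooth acyclic orientations. arXiv:2309.08406, 2023.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- G. Rajendran, B. Kivva, M. Gao, B. Aragam. Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families. *NeurIPS*, 2021.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- Y. Yu, T. Gao, N. Yin, Q. Ji. DAGs with no curl: An efficient DAG structure learning approach. *ICML*, 2021.
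- X. Zheng, B. Aragam, P. Ravikumar, E. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

## A Deferred Proofs

### A.1 Proof of Lemma 1

For (a), submodularity and the definition of $c$ give
$$a_T\ge c(u\mid A)-c(u\mid A\cup\{v\})=c(v\mid A)-c(v\mid A\cup\{u\})=\delta_v .$$

For (b), consider the potential
$$\Phi=F(A\cup T)-F(A)-\sum_{v\in T\setminus A}b_v ,$$
which is zero while $T$ is empty. Fix a topological order, and let $P_v$ be the set of nodes before $v$. The set $A\cup P_v$ is ancestral. Adding the members of $T\setminus A$ in this order, we obtain
$$F(A\cup T)-F(A)=\sum_{v\in T\setminus A}c\big(v\mid A\cup(T\cap P_v)\big)\ge\sum_{v\in T\setminus A}c(v\mid A\cup P_v)\ge\sum_{v\in T\setminus A}b_v .$$
Hence $\Phi\ge0$ at all times. The potential changes in three ways.

- When $v$ enters $T$, it changes by $c(v\mid A\cup T)-b_v\le g(v,A)$.
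- When $u\in T$ is placed, it changes by $-g(u,A)\le0$.
- When $u\notin T$ is placed, it changes by $c(u\mid A\cup T)-c(u\mid A)=-a_T$.

Summing these changes proves (b). ∎

### A.2 Proof of Lemma 2

**(a)** Let $\delta_v\ge\theta_t$. Every group containing $v$ either contains $u$ or has $a_T\ge\theta_t$, by Lemma 1(a). All groups on the path from the root to $v$ therefore pass. This uses only submodularity, and holds whether or not $A$ is ancestral.

**(b)** Fix $v$ and an index $k$, and suppose that $v$ has temperature $t>0$ just before placement $k$. Let $D_j$ be the sum of its drops of size at least $6\xi$ in placements $k,\dots,j$. Set
$$Z_j=e^{\Lambda D_j/t}\,\mathbf 1\{v\text{ is not awakened in placements }k,\dots,j\},\qquad Z_{k-1}=1,$$
and stop this process when $v$ is placed or changes temperature.

Each drop is determined before the thresholds of its placement are drawn. By (a), a drop $\delta\ge6\xi$ fails to awaken $v$ with conditional probability at most $e^{-\Lambda\delta/t}$. Thus $Z$ is a nonnegative supermartingale. By the maximal inequality, it reaches $e^{\Lambda/2}=d^4$ with probability at most $d^{-4}$. A union bound over the $d^2$ pairs $(v,k)$ proves (b).

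**(c)** Each search examines the root and at most two groups for each group that passes. It therefore suffices to count passes. Only $O(\log d)$ groups contain $u$, which gives $O(d\log d)$ passes overall.

If a group $T\not\ni u$ passes, then $a_T\ge\theta_t-4\xi\ge\theta_t/3$, since $\theta_t\ge6\xi$. For $t>0$, this event has conditional probability at most $3\Lambda a_T/t$. For $t=0$, its indicator is at most $6a_T/\Delta$.

Each node belongs to $O(\log d)$ groups. By Lemma 1(b), the sum of $a_T$ over all groups and all placements up to the stopping time is $O(Bd\log d)$ on every run. Summing the conditional probabilities proves (c). ∎

### A.3 Proof of Theorem 1

We follow a run until it ends, or until the end of the first iteration in which a miss occurs.

**Placed nodes are ready.** Assume inductively that $A$ has stayed ancestral. We claim that, at the start of an iteration, every ready node $w$ satisfies
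$$p_w-t_w\le b_w+\Delta/8+\xi. \tag{1}$$
Since its last refresh, $w$ has kept its temperature and has not been awakened.

Suppose first that $t_w>0$. No miss has occurred, so the drops of size at least $6\xi$ since that refresh total less than $t_w/2$. If $\xi>0$, at most $t_w/(12\xi)$ placements have occurred since then, so the smaller drops total at most $t_w/2$. Thus $p_w\le c(w\mid A)+t_w+\xi$, which gives (1).

Suppose next that $t_w=0$. A placement that makes $w$ ready causes a drop of at least $7\Delta/8>\theta_0$. By Lemma 2(a), no such placement has occurred since the last refresh. So $w$ was already ready at that refresh, and (1) follows.

Now let $u$ be the selected node, and let $v$ be any unplaced node. Among $v$ and its unplaced ancestors there is a ready node $w$, and $b_w\le b_v$. Losses only decrease, so $c(u\mid A)\le p_u+\xi$. The selection rule and (1) give
$$c(u\mid A)\le t_u+(p_w-t_w)+\xi\le t_u+b_v+\Delta/4. \tag{2}$$
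Taking $v=u$ shows that $g(u,A)\le t_u+\Delta/4$. If $t_u=0$, this is less than $\Delta$. Hence $u$ is ready, and $A$ remains ancestral.

**Number of queries.** Nodes enter the first tree with excess at most $M\le t_{\rm start}$. By (2), they enter any other tree $t>0$ with excess at most $2t+\Delta/4\le3t$. They enter tree $0$ with excess at most $2t_{\rm end}$.

There are $J=O(\log(2M/\Delta))$ temperatures. By Lemma 2(c), searches and awakenings have expected cost
$$O\big(Jd\log^2d+(t_{\rm end}/\Delta)\,d\log d\big).$$
Initialization and cooling cost $O(Jd)$. The periodic refreshes cost at most $12d^2\xi/t_{\rm end}$. By the choice of $t_{\rm end}$, the expected total is at most a number $Q$ of the order stated in the theorem.

**Verification.** Consider a complete run without a miss, and let $k<l$. Applying (2) to the placement of $u_k$, with $v=u_l$, gives $z_k\le b_{u_l}+\Delta/4+\xi$. Also $z_l\ge b_{u_l}-\xi$. The order is therefore accepted.

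Conversely, consider any order that is not topological. Let $u_k$ be its first node that is not ready, so that its set of predecessors $A$ is ancestral. Then $z_k\ge b_{u_k}+\Delta-\xi$. Some ancestor $u_l$ of $u_k$, with $l>k$, is ready for $A$. By monotonicity,
$$z_l\le c(u_l\mid A)+\xi\le b_{u_k}+\Delta/8+\xi .$$
Thus $z_k-z_l>\Delta/2$, and the order is rejected.

Finally, cap each run at $4Q$ queries, not counting the $d$ verification queries. By Markov's inequality and Lemma 2(b), a run is accepted with probability at least $1-\frac14-d^{-2}\ge\frac12$, whatever happened in earlier runs. The expected number of runs is at most two. ∎

### A.4 Proof of Theorem 2

We use the temperatures $2^j\Delta\le M$, with $j\ge0$. To refresh $v$, we now query $s(v,A)$. If it is zero, we mark $v$. Otherwise, we give $v$ the largest temperature $t\le s(v,A)$, and it enters that tree unless it is already there.

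We first refresh all nodes. Then we repeatedly choose a marked unplaced node, search the trees, place it, and refresh the awakened nodes. If no unplaced node is marked, we refresh all of them, which marks at least one.

Only ready nodes are marked, so the output is topological. Nodes enter tree $t$ with excess at most $\gamma s\le2\gamma t$. By Lemma 2(c), each tree has expected cost $O(\gamma d\log^2d)$.

A node that receives temperature $t$ has excess at least $t$, and its excess is zero once it is ready. It can therefore become ready without another refresh only through a miss. Hence the complete refreshes after the first are needed with probability at most $d^{-2}$. They cost at most $d^2$ queries in total. ∎

### A.5 Proof of Theorem 3

We use two published results.

- **Dynamic inverse** (van den Brand et al., 2019, Theorem 4.2). For an $n\times n$ matrix that stays nonsingular, one can change an entry, or read an entry of the inverse, in $O(n^{1.407})$ operations. Preprocessing takes $O(n^{2.38})$ operations.
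- **Random projection** (Achlioptas, 2003). Let $\Psi$ have $k$ rows of independent uniform entries $\pm k^{-1/2}$. For fixed $x$, we have $\frac12\|x\|^2\le\|\Psi x\|^2\le\frac32\|x\|^2$ with probability $1-2e^{-\Omega(k)}$.

**Losses and signals.** Let $C=\Sigma-\Sigma_{\cdot A}\Sigma_{AA}^{-1}\Sigma_{A\cdot}$. We take
$$c(v\mid A)=C_{vv},\qquad b_v=\sigma_v^2,\qquad \xi=0.$$
For ancestral $A$, the residual of $X_v$ is the part of its expansion in the noises that lies outside $A$. It equals $N_v$ if $v$ is ready. Otherwise, it also contains the term $W_{wv}N_w$, where $w$ is the last unplaced parent in a topological order. The bounds of Assumption 1 thus hold with $M=\max\{\Delta,\max_v\Sigma_{vv}\}$.

Placing $u$ causes the drops $\delta_v=C_{vu}^2/C_{uu}$. For $T\not\ni u$, we redefine
$$a_T=\sum_{v\in T}C_{vu}^2/C_{uu},$$
to which placed nodes contribute zero. Lemma 1(a) is immediate. Lemma 1(b) follows by telescoping the drops of each member. Appendices A.2 and A.3 use submodularity only through Lemma 1 and the monotonicity of $c$, so they apply.

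**Sketching.** Give each group $T$ its own $k=O(\log d)$ rows $\Psi_T$ in a matrix $\Psi$, initially zero. When $v$ enters $T$, fill column $v$ of these rows with independent signs $\pm k^{-1/2}$, drawn in advance. At internal vertices of the trees, replace $a_T$ by
$$\tilde a_T=2\|\Psi_TCe_u\|^2/C_{uu}.$$
At leaves, use the exact value.

Compare this run with the exact run that has the same thresholds. The exact run is independent of the signs, and has $O(d^2\log d)$ pairs of a group and a placement. For a large enough constant in $k$, we have $a_T\le\tilde a_T\le3a_T$ for all these pairs with probability at least $7/8$.

On this event, both runs awaken exactly the nodes whose drop reaches the threshold of a tree containing them. By induction, they make the same decisions. A group $T\not\ni u$ that passes still has $a_T\ge\theta_t/3$, so the count in Lemma 2(c) is unchanged. A capped run is accepted with probability at least $3/8$.

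**Maintaining the entries.** Let $P$ be the diagonal indicator matrix of $A$, and let $R=V\setminus A$. We maintain the inverse of
$$K=\begin{pmatrix}\Sigma^{-1}&I&0\\ P&P-I&0\\ -\Psi&0&I\end{pmatrix},$$
whose dimension is $O(d\log^2d)$. The equation $K(x,y,z)=(e_u,0,0)$ forces $x_A=0$, $y_R=0$ and $(\Sigma^{-1})_{RR}\,x_R=(e_u)_R$. Since $C_{RR}=((\Sigma^{-1})_{RR})^{-1}$, its solution has $x=Ce_u$ and $z=\Psi Ce_u$. The same calculation shows that $K$ is nonsingular. Each loss or signal therefore requires $O(\log d)$ entries of $K^{-1}$.

Entering a tree changes $O(\log^2d)$ entries of $\Psi$, which preserves nonsingularity. Placing $u$ changes two entries of $K$. We change the one in the block $P$ first. The intermediate matrix imposes $y_u=x_u$, which adds $e_ue_u^\top$ to the positive definite matrix $(\Sigma^{-1})_{RR}$, so it is nonsingular too. The verification values are the pivots $C_{uu}$, which we record at each placement.

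A run thus makes $\tilde O(d)$ updates and reads, and costs $\tilde O(d^{2.407})=O(d^{2.41})$. In the accepted order, we obtain $W$ from the unique triangular factorization
$$\Sigma=(I-W)^{-\top}\operatorname{diag}(\sigma_v^2)\,(I-W)^{-1}.$$
This factorization and the initial inversion of $\Sigma$ cost $O(d^{2.38})$ (Bunch and Hopcroft, 1974). ∎

## B The Lower Bound for the Squared Loss

The models hide an ordered chain of $m$ nodes. Every large set of variables predicts every mechanism perfectly, which reveals nothing about the chain. A small set predicts nothing unless it contains all the parents of the target. We construct such models, compute their losses, and count the chains that an algorithm can find.

### B.1 Construction

Let $\mathbb F$ be the field with $q=4^d$ elements. Choose vectors $\alpha_u\in\mathbb F^\tau$ for $u\in V$, and write $\alpha_U=\sum_{u\in U}\alpha_u$. We require
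$$\alpha_U\notin\operatorname{span}\{\alpha_u:u\in S\}\quad\text{for all disjoint }S,U\text{ with }|S|<\tau,\ U\ne\emptyset. \tag{3}$$
Uniformly random vectors violate each of these at most $3^d$ conditions with probability at most $1/q$, so a valid choice exists. In particular, any $\tau$ of the vectors form a basis.

**Graph.** The models are indexed by the sequences $L=(v_1,\dots,v_m)$ of distinct nodes. The parents of $v_j$ are $v_1,\dots,v_{j-1}$. Every node outside $L$ has all of $L$ as its parents.

**Noise.** Draw independent uniform *secrets* $x_{v,i}\in\mathbb F^\tau$, for $v\in V$ and $i\in\{1,2\}$. The *share* of node $u$ is
$$y_u=\big(\langle\alpha_u,x_{v,i}\rangle\big)_{v,i}\in\mathbb F^{2d}.$$
Any $\tau$ shares are independent and uniform, and they determine all the secrets.

Fix a set $D$ of $\tau-m$ nodes outside $L$. Draw vectors $(\zeta_u)_{u\in L}$ uniformly, subject to $\sum_{u\in L}\zeta_u=(y_w)_{w\in D}$. The pairs $(y_u,\zeta_u)_{u\in L}$ are then independent and uniform, and together they determine the secrets. Any proper subfamily of the $\zeta_u$ is independent of the secrets.

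Split $(0,\frac12)$ into equal intervals, one for each possible pair. For $u\in L$, draw $|N_u|$ uniformly from the interval of $(y_u,\zeta_u)$, and give $N_u$ an independent fair sign. Draw the other noises independently and uniformly from $(-\frac12,\frac12)$. All $d$ noises are then independent and uniform.

**Mechanisms.** Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and let $\iota:\mathbb F\to\{0,\dots,q-1\}$ be a bijection. Define
$$\rho_v=\prod_{i=1}^2\chi\big(\langle\alpha_{\operatorname{pa}(v)},x_{v,i}\rangle\big),\qquad \kappa(y)=1+\sum_{j=1}^{2d}q^{j-1}\iota(y^{(j)}),$$
where $y^{(j)}$ is the $j$-th coordinate of $y$. The map $\kappa$ is injective. Let $\lambda\ge1$ satisfy $\lambda^2=\mathbb E\,\kappa(y)^2$ for uniform $y$. We set $X_v=f_v+N_v$, where
$$f_v=\begin{cases}0&v=v_1,\\ \lambda\rho_v&v\in L\setminus\{v_1\},\\ \kappa(y_v)\rho_v&v\notin L.\end{cases}$$

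Distinct values of $f_v$ are at least one apart, so $X_v$ determines $f_v$ and $N_v$. It therefore determines $y_v$, and also $\zeta_v$ if $v\in L$. The sign $\rho_v$ is a function of the shares of the parents, and $X_L$ determines all the secrets. Hence $f_v$ is a function of $X_{\operatorname{pa}(v)}$, and this is an additive model on the stated graph.

### B.2 The Losses

**Lemma 3.** *For $v\notin S$,*
$$\operatorname{mse}(v\mid S)=\begin{cases}1/12&\text{if }|S|\ge\tau\text{ or }\operatorname{pa}(v)\subseteq S,\\ 1/12+\lambda^2&\text{otherwise.}\end{cases}$$
*In the second case, $\rho_v$ is a fair sign given $X_S$.*

*Proof.* Changing the sign of $N_v$ changes neither $f_v$ nor any $X_u$ with $u\neq v$. Therefore
$$\operatorname{mse}(v\mid S)=\tfrac1{12}+\mathbb E\operatorname{Var}(f_v\mid X_S).$$
In the first case, $X_S$ determines $f_v$.

In the second case, let $\mathcal G$ be generated by the secrets $x_{w,i}$ with $w\ne v$, and by the shares and noises of the nodes in $S$. The vector $X_S$ is $\mathcal G$-measurable. The set $S$ omits a node of $L$, so the $\zeta_u$ with $u\in S\cap L$ are independent of the secrets.

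Given $\mathcal G$, the secrets $x_{v,1}$ and $x_{v,2}$ are thus independent and uniform on the affine subspaces fixed by the shares of $S$. By (3) with $U=\operatorname{pa}(v)\setminus S$, each $\langle\alpha_{\operatorname{pa}(v)},x_{v,i}\rangle$ is conditionally uniform. The two factors of $\rho_v$ are therefore conditionally independent fair signs.

The number $\kappa(y_v)$ is a sum of terms, each involving at most one of these two secrets. In every term of $f_v$, one factor of $\rho_v$ is then conditionally independent of the rest of the term. It follows that $\mathbb E[f_v\mid\mathcal G]=0$. Since $y_v$ is uniform, $\mathbb E\operatorname{Var}(f_v\mid X_S)=\mathbb Ef_v^2=\lambda^2$. ∎

### B.3 Proof of Theorem 4

**(a)** Let $A$ be ancestral and $v\notin A$. The noise $N_v$ has entropy zero and is independent of $(f_v,X_A)$. Its translates by the values of $f_v$ have disjoint supports. Hence $h(X_v\mid X_A)$ equals the discrete entropy $H(f_v\mid X_A)$.

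This entropy is zero if $v$ is ready. Otherwise, $A$ is a proper prefix of $L$, and Lemma 3 gives $H(f_v\mid X_A)\ge\ln2$. It is always at most $\ln(2q^{2d})=(4d^2+1)\ln2$. Assumption 1 holds with $b_v=0$ and $\Delta=\ln2$.

**(b)** By averaging, it suffices to consider a deterministic algorithm and a uniformly random chain $L$. A correct output $u_1,\dots,u_d$ must start with $L$. Append to the algorithm the $m$ queries $(u_j,\{u_1,\dots,u_{j-1}\})$, for $j\le m$. There are now at most $\tau m$ queries.

We encode each chain on which the algorithm succeeds. Go through the queries while keeping a known prefix of $L$, initially empty, and stop when it equals $L$. Call a query $(v,S)$ *productive* if $v$ is outside the known prefix, $|S|<\tau$, and $\operatorname{pa}(v)\subseteq S$. After such a query, extend the prefix through $v$ if $v\in L$, and to all of $L$ otherwise. The appended queries ensure that the prefix reaches $L$. We record:

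- the indices of the productive queries with target in $L$, say $k$ of them;
- the set of positions of their $k$ targets in $L$;
- the index of the productive query with target outside $L$, if there is one;
- for each of the other $m-k$ nodes of $L$, its rank in the set $S$ of the query that revealed it.

By Lemma 3, the answer to a query is determined by the known prefix and by whether the query is productive. We can therefore replay the algorithm from the record and reconstruct $L$. Using $\binom{\tau m}{k}\le\tau^km^k/k!\le\tau^ke^m$, the number of records is at most
$$(\tau m+1)\sum_{k=0}^m\binom{\tau m}{k}\binom mk\tau^{m-k}\le d^2(2e\tau)^m .$$
There are at least $(d-m)^m\ge(7\tau)^m$ chains. The success probability is thus at most $d^2(2e/7)^m\le d^2\,0.78^m$. ∎
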